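# Is Arbitrary Label Noise Worse Than Random Noise? A Prequential Perspective on Tempered Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

How much accuracy does a learner lose by fitting noisy labels exactly? Suppose that a small teacher has error $\varepsilon$. Under independent label noise, random interpolating threshold networks, smallest interpolating networks and shortest interpolating programs are known to have error $2\varepsilon(1-\varepsilon)+o(1)$. Under arbitrary noise, the best known guarantee is $1-2^{-H_2(\varepsilon)}$, which is of order $\varepsilon\log(1/\varepsilon)$. We prove distribution-free guarantees of $2\varepsilon(1-\varepsilon)+o(1)$. For random interpolating networks, the guarantee is optimal. It holds at every depth exceeding the sample size, and at all but a vanishing fraction of smaller depths. For smallest networks of unrestricted depth, it holds at all but boundedly many scales of the sample size. For shortest programs, it holds once the sample size is large compared with the input length. The proofs read the prequential regret of a short block of examples as a description length of the trained model. They show that any error above $2\varepsilon(1-\varepsilon)$ can be turned into a shorter code for the training labels.

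## 1 Introduction

A basic question about over-parameterized models is what they pay for interpolating noisy data. Overfitting is called *tempered* when the test error is neither optimal nor trivial [1]. The classical example is the nearest neighbor rule, whose limiting error is at most $2\varepsilon(1-\varepsilon)$ when the Bayes error is $\varepsilon$ [2].

Tempered overfitting has been proved for three learning rules based on Occam's razor. Manoj and Srebro [3] studied the shortest program that fits the sample. Harel et al. [4] studied the smallest threshold network that fits it, and a network drawn uniformly from all those of a given architecture that fit it. The conclusions have the same form in all three cases. If the labels of a small teacher are flipped independently with probability $\varepsilon$, the error tends to $2\varepsilon(1-\varepsilon)$. If the teacher merely has error $\varepsilon$, the guarantee is
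$$1-2^{-H_2(\varepsilon)}+o(1),\tag{1}$$
where $H_2$ is the binary entropy in bits.

The two curves differ by an unbounded factor as $\varepsilon\to0$. At $\varepsilon=1\%$ they give about $2.0\%$ and $5.4\%$. These works leave unresolved whether structured noise really costs the networks more than independent noise. The difficulty is that the noise may be far too complex for the learner to model, and may be tailored to both the learning rule and the sample size.

We start from an idea of Yang et al. [5]. In the interpolating regime, the regret of a prequential code bounds a description length of the trained model, and this description length can be inserted into a PAC-MDL bound. *We apply the idea to a short final block of the sample, and sum over all choices of that block.* This compares the learner with a slightly perturbed copy of itself, so the noise never has to be modeled.

**Contributions.**

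- We prove an inequality for every prior and every interpolating rule. If the error exceeds $2\varepsilon(1-\varepsilon)$ by $\alpha$, a simple modification of the prior saves order $\alpha^2$ bits per example (Section 3).
- We determine the worst-case error of random interpolating networks under arbitrary noise. It is $2\varepsilon(1-\varepsilon)+o(1)$ at every large depth and at almost every depth (Section 4.1).
- We replace (1) by $2\varepsilon(1-\varepsilon)+o(1)$ for smallest networks at almost every scale of the sample size, and for shortest programs on inputs that are short relative to the sample (Sections 4.2 and 4.3).

**Related work.** The closest works are [3, 4]. We use the memorization theorem of [4], and the device of switching off unused neurons from [4, 6]. Three other lines are relevant. First, for worst-case priors, the overfitting of MDL and PAC-Bayes rules is analyzed in [7, 8, 9]. Interpolation can then be catastrophic, so some property of the prior is needed. Second, recent papers study random interpolating networks with corrupted labels [10] and the information stored by interpolators [11]. To our knowledge, neither improves (1). Third, our perturbation resembles the first-order optimality condition for mixtures in [12]. Our way of bounding the number of exceptional depths and sample sizes follows Błasiok et al. [13], who show that loss-minimizing networks are multicalibrated at all but a few sizes.

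**Organization.** Section 2 defines the networks and the code. Section 3 states the general inequality, and Section 4 treats the three learning rules. The proofs are in Appendix A.

## 2 Preliminary: Interpolation and Coding

Let $D$ be any distribution on $\{0,1\}^{d_0}\times\{0,1\}$, and let $S=((x_i,y_i))_{i\le m}\sim D^m$ with $m\ge2$. A classifier $h$ *fits* $S$ if $h(x_i)=y_i$ for all $i$. The sample is *consistent* if some classifier fits it. We write $\mathrm{err}(h)$ for the error under $D$, counting an undefined output as a mistake.

A *teacher* is any everywhere-defined classifier $h^\star$. Its error is $\varepsilon$ and its training error is $\hat\varepsilon$. We assume nothing about where it errs. The symbol $\log$ denotes the binary logarithm. Entropies other than $H_2$ are in nats.

### 2.1 Threshold networks

**Definition 2.1 (Binary threshold network [4]).** A network of depth $L$ has widths $d_1,\dots,d_L$, with $d_L=1$. A neuron of layer $l$ maps the output $z$ of the previous layer to $\mathbf 1\{\beta\langle W,z\rangle+b>0\}$. It has weights $W\in\{0,1\}^{d_{l-1}}$, a scale $\beta\in\{-1,0,1\}$ and a bias $b\in\{-d_{l-1}+1,\dots,d_{l-1}\}$. The network has $w=\sum_l d_ld_{l-1}$ weights.

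When the teacher is a network, $L^\star$ denotes its depth, and $s$ denotes the maximum of $d_0$ and its widths. For a large absolute constant $C_0$, put
$$u=u(m)=C_0\bigl(m^{3/4}\log^{C_0}m+s\log m\bigr).$$
We use the following consequence of [4, Theorem 3.1].

**Theorem 2.2 (Memorization; Harel et al. [4]).** Every labeling of $N\le m$ distinct points of $\{0,1\}^{d_0}$ with $N_1$ ones is realized by a network of depth $14$, width at most $u$, and at most $\log\binom N{N_1}+su$ weights.

### 2.2 The prequential code of a prior

Let $\pi$ be a sub-probability distribution on a countable set of hypotheses, each defining a possibly partial classifier. Write $\pi(S)$ for the total mass of the hypotheses that fit $S$.

Alice can send the labels to Bob, who knows the inputs, by encoding each block with the posterior given the earlier blocks [14]. Suppose that the block $B\subseteq[m]$ is sent last, after $S_{B^c}$. An interpolator assigns probability one to the training labels, so the code length in hindsight is zero. The whole cost of the block is therefore regret.

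**Definition 2.3 (Regret of a block).** The prequential regret of $B$ is $R_B=\ln\bigl(\pi(S_{B^c})/\pi(S)\bigr)$.

**Definition 2.4 (Description length).** If a learning rule draws $\hat h\sim\rho_S$, its description length is $\ell(\hat h)=\ln\bigl(\rho_S(\hat h)/\pi(\hat h)\bigr)$.

This is the bits-back length [15], in the pointwise form used in [5]. For a deterministic rule it is $\ln(1/\pi(\hat h))$. For posterior sampling it is $\ln(1/\pi(S))$.

## 3 Prequential Regret Bounds the Excess Error of Interpolators

**Where the earlier bound loses.** The proof of (1) uses only the total description length, which is about $mH_2(\varepsilon)$ bits. Now suppose that Bob already knows $S_{B^c}$. His prior becomes a posterior, and the description length drops to $\ell(\hat h)+\ln\pi(S_{B^c})$. For posterior sampling, this is exactly $R_B$.

The PAC-MDL argument [16] then says that an inaccurate interpolator must have a large regret on typical blocks. If the regret is too large, Alice does better by overwriting the model's predictions on $B$. Naming $B$ is expensive, but many blocks serve equally well, and summing over them refunds this cost.

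**Setup.** A *patch* is a map $\sigma$ from inputs to $\{\bot,0,1\}$. It turns $h$ into
$$h^\sigma(x)=\begin{cases}h(x)&\text{if }\sigma(x)=\bot,\\ h^\star(x)\oplus\sigma(x)&\text{otherwise.}\end{cases}$$
For a distribution $P$ on $\{\bot,0,1\}$, draw the values $\sigma(x)\sim P$ independently, and define the *patched prior* by
$$\pi^P(S)=\sum_h\pi(h)\Pr_\sigma(h^\sigma\text{ fits }S).$$
For $\gamma\in[0,1/4]$, let $P_\gamma(0)=\gamma(1-\hat\varepsilon)^2$ and $P_\gamma(1)=\gamma\hat\varepsilon^2$, with the remaining mass on $\bot$.

**Theorem 3.1 (Excess error yields compression).** Fix $D$, a prior $\pi$, a learning rule and $\delta\in(0,1)$. With probability at least $1-\delta$ over $(S,\hat h)$, the following holds. If $\hat h$ fits $S$, then for every teacher and every $\gamma\in[0,1/4]$,
$$m(\gamma\alpha-3\gamma^2)\le\ell(\hat h)-\ln\frac1{\pi^{P_\gamma}(S)}+\ln\frac{m+1}\delta,\tag{2}$$
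where $\alpha=\mathrm{err}(\hat h)-2\hat\varepsilon(1-\hat\varepsilon)$. The inequality is read as vacuous if $\pi(\hat h)=0$.

When $\alpha>0$, the choice $\gamma=\alpha/6$ makes the left side $m\alpha^2/12$. The first two terms on the right are the saving achieved by the patched code.

**Remark 3.2.** To bound the error, it now suffices to show that the model class can already express its own patches at almost no extra cost. This property does not involve $D$.

## 4 From Prequential Regret to Tempered Overfitting

### 4.1 Random networks

Fix a width $d\ge2u$. Let $\pi_L$ be the law of the function computed by a network of depth $L$ whose hidden layers have width $d$ and whose parameters are independent and uniform. Put
$$c=L^\star+31,\qquad \Delta=L^\star(su+d\log d).$$
For $L>c$, every consistent sample is fitted by some such network. Let $\hat h_L$ be drawn uniformly from the networks that fit $S$, and set
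$$\mathcal E_L=\mathbb E\bigl[\mathrm{err}(\hat h_L)\,\mathbf 1\{S\text{ is consistent}\}\bigr].$$

**Theorem 4.1 (Random interpolating networks).** For every distribution $D$ and every teacher network, the following hold with absolute constants.

(i) *(Every large depth.)* If $L>c$ and $L\ge m$, then
$$\mathcal E_L\le2\varepsilon(1-\varepsilon)+O\bigl(\sqrt{\Delta/m}\bigr).$$

(ii) *(Almost every depth.)* For every $J\ge1$,
$$\sum_{L=c+1}^{c+J}\bigl(\mathcal E_L-2\varepsilon(1-\varepsilon)\bigr)_+^2\le O\bigl(L^\star+J\Delta/m\bigr).$$

(iii) *(Optimality.)* If the teacher's labels are flipped independently with probability $\varepsilon\in(0,1/2]$, then for every $L>c$,
$$\mathcal E_L\ge2\varepsilon(1-\varepsilon)\Pr(S\text{ is consistent})-O\bigl(\sqrt{\Delta/m}\bigr).$$

We have $\Delta=o(m)$ whenever $m\ge(L^\star s)^5$ and $d=o(m/(L^\star\log m))$. The distribution may change with $m$. In this regime, with samples that are consistent with high probability, (i) and (iii) show that *independent noise is asymptotically the worst noise for deep random interpolators*.

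**Remark 4.2.** Part (ii) includes constant depths. Among the first $m/\Delta$ depths above $c$, only $O(L^\star/\alpha^2)$ can have $\mathcal E_L>2\varepsilon(1-\varepsilon)+\alpha$. Also, $\Delta$ does not depend on $L$. The bounds of [4, Theorem 4.4] require fewer neurons than examples, so they give no guarantee in the range of (i).

### 4.2 Smallest networks

Let $\hat h_m$ be a network of any depth that fits $S$ with the fewest weights, with ties broken by any fixed rule. If $S$ is inconsistent, let it be a constant network of depth one.

A count of weights charges for computation as well as description, so the refund of Section 3 is not directly available. Instead we use the predictions learned at one sample size, together with the same patch, to encode a larger sample.

**Theorem 4.3 (Smallest interpolating networks).** For each $\alpha\in(0,1/2)$ there is a constant $C_\alpha$ with the following property. Fix any $D$ and any teacher network. Call $m$ *admissible* if $m\ge C_\alpha(L^\star s)^5$ and $\Pr(S\text{ is inconsistent})\le1/C_\alpha$. Then
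$$\mathbb E\,\mathrm{err}(\hat h_m)\le2\varepsilon(1-\varepsilon)+\alpha$$
for all admissible $m$ outside at most $O(\alpha^{-2}\log(1/\alpha))$ intervals $[2^j,2^{j+1})$.

**Remark 4.4.** The bound on the number of exceptional scales does not depend on $D$, the teacher or the dimension. For uniform inputs and a teacher of polynomial size, there are $\Omega(d_0)$ admissible scales as $d_0\to\infty$.

### 4.3 Shortest programs

Fix a programming language with a computable interpreter and a computably enumerable, prefix-free set of programs. We assume that it is universal: for each partial computable $F$ there is a constant $c_F$ such that every function $F(v,\cdot)$ has a program of length at most $|v|+c_F\log(|v|+2)$. Let $\hat h$ be a shortest program that fits $S$.

**Theorem 4.5 (Shortest interpolating programs).** For every $D$, with probability at least $1-\delta$, either $S$ is inconsistent or the following hold for every program $h^\star$ that halts on all of $\{0,1\}^{d_0}$.

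(i) We have
$$\mathrm{err}(\hat h)\le2\hat\varepsilon(1-\hat\varepsilon)+O\left(\sqrt{\frac{|h^\star|+d_0+\log(m/\delta)}m}\right).$$

(ii) Let $T$ be a computable function fixed in advance. If $\hat h$ halts on each training input within $T(m,d_0)$ steps, then $d_0$ may be replaced by $\log d_0$ in this bound.

The constants depend only on the language and on $T$.

**Remark 4.6.** This theorem has no exceptional sample sizes. The function $T$ may grow as fast as the Ackermann function, and (ii) then allows inputs of length $2^{o(m)}$.

## 5 Conclusion

An interpolator whose error exceeds $2\varepsilon(1-\varepsilon)$ leaves part of its training labels uncompressed. Deep threshold networks and universal languages can express the patch that recovers this saving. In the regimes above, their guarantee under arbitrary noise therefore matches the error under independent noise.

**Limitations and future work.** We do not know whether the exceptional depths in Theorem 4.1(ii), or the exceptional scales in Theorem 4.3, actually occur. Theorem 4.3 minimizes over all depths, whereas [4] fixes the depth. Our network bounds need $m$ to exceed roughly $d_0^4$, where [4] needs roughly $d_0^2$. Finally, [3] allows infinite inputs and unrestricted running times together, and Theorem 4.5 makes no claim in that setting.

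## References

[1] N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. NeurIPS, 2022.

[2] T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Trans. Inf. Theory, 1967.

[3] N. S. Manoj, N. Srebro. Interpolation learning with minimum description length. arXiv:2302.07263.

[4] I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro, D. Soudry. Provable tempered overfitting of minimal nets and typical nets. NeurIPS, 2024. arXiv:2410.19092.

[5] L. Yang, J. Shi, N. Pu, D. M. Pelt, M. van Leeuwen, Z. Li, S. Yu. Does compression imply generalization? A minimum description length perspective. arXiv:2610.21376.

[6] G. Buzaglo et al. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. ICML, 2024.

[7] P. Grünwald, J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. Machine Learning, 2007.

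[8] X. Zhu, N. Srebro. Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.

[9] X. Zhu, M. I. Ohannessian, N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644.

[10] S. Madhow, Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009.

[11] N. Nikolaou. What interpolators store and what they express. arXiv:2611.23630.

[12] J. Q. Li. Estimation of mixture models. PhD thesis, Yale University, 1999.

[13] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.

[14] A. P. Dawid. Statistical theory: The prequential approach. J. Royal Stat. Soc. A, 1984.

[15] G. Hinton, D. van Camp. Keeping neural networks simple by minimizing the description length of the weights. COLT, 1993.

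[16] A. Blum, J. Langford. PAC-MDL bounds. COLT, 2003.

[17] G. Blanchard, F. Fleuret. Occam's hammer. COLT, 2007.

[18] N. Vereshchagin, P. Vitányi. Rate distortion and denoising of individual data using Kolmogorov complexity. IEEE Trans. Inf. Theory, 2010.

## A Proofs

Throughout, $a(h)=1-\mathrm{err}(h)$. We use $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$.

### A.1 Proof of Theorem 3.1

*Step 1: A PAC-MDL bound for all blocks at once.* We use the standard change of measure for a single draw of a randomized rule, as in [17]. Hypotheses with $a(h)=0$ almost surely do not fit $S$. We omit them from all sums, together with those of prior mass zero.

Fix $B\subseteq[m]$. Given $S_{B^c}$, a hypothesis that fits $S_{B^c}$ fits $S$ with probability $a(h)^{|B|}$. Hence
$$\mathbb E\left[\frac{e^{-\ell(\hat h)}\mathbf 1\{\hat h\text{ fits }S\}}{a(\hat h)^{|B|}\,\pi(S_{B^c})}\right]\le\mathbb E\sum_h\frac{\pi(h)\mathbf 1\{h\text{ fits }S\}}{a(h)^{|B|}\,\pi(S_{B^c})}\le1.$$
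Sum over $B$ with weights $\binom m{|B|}^{-1}$, which total $m+1$, and apply Markov's inequality. With probability at least $1-\delta$, if $\hat h$ fits $S$ and $a=a(\hat h)$, then
$$\sum_B\frac1{\binom m{|B|}a^{|B|}\,\pi(S_{B^c})}\le e^{\ell(\hat h)}\frac{m+1}\delta.$$
This event involves neither $\gamma$ nor the teacher. Since $\binom mn(\gamma a)^n(1-\gamma a)^{m-n}\le1$, it implies
$$\sum_B\frac{\gamma^{|B|}(1-\gamma a)^{m-|B|}}{\pi(S_{B^c})}\le e^{\ell(\hat h)}\frac{m+1}\delta.\tag{3}$$

*Step 2: Expanding the patched prior.* Let $q_i=1-\hat\varepsilon$ if $h^\star(x_i)=y_i$, and $q_i=\hat\varepsilon$ otherwise. Put $t=(1-\hat\varepsilon)^2+\hat\varepsilon^2$. Then $\frac1m\sum_iq_i=t$, $P_\gamma(\bot)=1-\gamma t$ and $\alpha=t-a$.

The classifier $h^\sigma$ is correct on example $i$ with probability
$$\gamma q_i^2+(1-\gamma t)\mathbf 1\{h(x_i)=y_i\}.$$
As $S$ is consistent, the probability that $h^\sigma$ fits $S$ is the product of these factors over the distinct examples. Each factor is at most one, so including repeated examples can only decrease the product. Expanding it and summing over $h$ gives
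$$\sum_B\Bigl(\prod_{i\in B}\gamma q_i^2\Bigr)(1-\gamma t)^{m-|B|}\,\pi(S_{B^c})\le\pi^{P_\gamma}(S).\tag{4}$$

*Step 3: The regrets cancel.* Multiply (3) and (4) and apply the Cauchy–Schwarz inequality. The factors $\pi(S_{B^c})$ cancel, and the remaining sum over $B$ factorizes:
$$\prod_{i=1}^m\Bigl(\gamma q_i+\sqrt{(1-\gamma a)(1-\gamma t)}\Bigr)^2\le e^{\ell(\hat h)}\,\pi^{P_\gamma}(S)\,\frac{m+1}\delta.\tag{5}$$
For $v,v'\ge1/2$ we have $\sqrt{vv'}\ge(v+v')/2-(v-v')^2/4$. The $i$th bracket is therefore at least $1+z_i$, where
$$z_i=\gamma\Bigl(q_i-\frac{a+t}2\Bigr)-\frac{\gamma^2}4,\qquad|z_i|\le\frac{17}{16}\gamma.$$
Thus the logarithm of the left side of (5) is at least
$$2\sum_i(z_i-z_i^2)\ge m\bigl(\gamma(t-a)-3\gamma^2\bigr).$$
This proves (2). ∎

### A.2 Three lemmas on random networks

A single neuron can copy or negate a bit, or compute an AND or an OR. A neuron with scale and bias zero outputs zero, and we call it *off*. We use two constructions.

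*Lookup.* Any function of $r$ bits is computed by three layers: the $2r$ literals, the $2^r$ conjunctions, and one disjunction per output bit.

*Chaining.* Let $g_1,\dots,g_r$ be networks of width at most $u$ and total depth $\Lambda$. Run them one after another, copying forward the input and the outputs obtained so far. The last layer is $(x,g_1(x),\dots,g_r(x))$. Each layer gains at most $d_0+r$ neurons, so the number of weights is at most
$$\sum_jw(g_j)+\Lambda(d_0+r)(2u+d_0+r).$$

Let $\pi_L^\circ$ be the restriction of $\pi_L$ to nonconstant functions, and let $\nu_L$ be its total mass.

**Lemma A.1 (Extra layers implement a patch).** For every $L\ge1$, every $P$ and every consistent $S$,
$$\pi_{L+c}(S)\ge e^{-O(\Delta)}(\pi_L^\circ)^P(S).$$

*Proof.* We overwrite the output of a network by changing its input. Regard a patch $\sigma$ as a function on the distinct training inputs, and suppose that its probability $P(\sigma)$ is positive.

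By Theorem 2.2, choose a network $f_1$ that equals $\mathbf 1\{\sigma\ne\bot\}$ on these inputs, and a network $f_2$ that equals $\sigma$ wherever $\sigma\ne\bot$. The product of the two binomial coefficients in that theorem counts the patches with the same symbol frequencies as $\sigma$. All of these patches have probability $P(\sigma)$, so the product is at most $1/P(\sigma)$.

Given two inputs $v^0,v^1$, build a *front end* as follows. Chain $h^\star,f_1,f_2$. Then output $x$ if $f_1(x)=0$, and output $v^{h^\star(x)\oplus f_2(x)}$ otherwise. Each output coordinate depends on four bits, so this last operation takes three layers of width at most $16d_0$. The front end has depth $c$, width at most $2u\le d$, and at most $\log(1/P(\sigma))+O(L^\star su)$ weights.

Now draw a random network of depth $L+c$. With probability at least $d^{-d}$, all biases of layer $c+1$ lie in $\{-d_0+1,\dots,d_0\}$. Condition on this event. View the last $L$ layers as a function $h$ of the first $d_0$ neurons of layer $c$, with the other neurons of that layer set to zero. Then $h\sim\pi_L$, independently of the first $c$ layers.

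Condition on a nonconstant $h$, and choose $v^0,v^1$ with $h(v^y)=y$. Let $E_\sigma$ be the event that the leading neurons of the first $c$ layers form the front end for $\sigma$, and that all other neurons of these layers are off. It suffices to fix the weights within the front end and all scales and biases of these layers. Therefore
$$\Pr(E_\sigma)\ge P(\sigma)\,2^{-O(L^\star su)}(6d)^{-cd}=P(\sigma)e^{-O(\Delta)}.$$
On $E_\sigma$, the whole network agrees with $h^\sigma$ on the training inputs. The events $E_\sigma$ are disjoint, because the values of layer $c-3$ on the training inputs determine $\sigma$. Sum over the patches for which $h^\sigma$ fits $S$, and then over $h$. ∎

**Lemma A.2 (Mass of the interpolators).** For $L>c$, we have $\nu_L\le d\,\nu_{L-c}$, and every consistent $S$ satisfies
$$\pi_L(S)\ge e^{-O(\Delta)}\,2^{-m}\,16^{-L}.$$

*Proof.* If a network of depth $L$ is nonconstant, then so is some neuron of layer $L-c$. Each such neuron has law $\pi_{L-c}$. A union bound gives the first claim.

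With probability $e^{-O(\Delta)}$, one neuron of the first layer copies an input bit and the others are off. Suppose that a hidden layer has exactly one nonconstant neuron. A neuron of the next layer copies it when the connecting weight is $1$, the scale is $1$, and the bias takes one specific admissible value. This has probability $1/(12d)$. It negates the bit with the same probability, and is constant otherwise.

The next hidden layer therefore consists of one copy and $d-1$ constants with probability
$$\frac1{12}\Bigl(1-\frac1{6d}\Bigr)^{d-1}\ge\frac1{16}.$$
The output neuron copies the bit with probability $1/(12d)$. Thus $\nu_L\ge e^{-O(\Delta)}16^{-L}$ for all $L\ge1$. Apply Lemma A.1 at depth $L-c$, with $P$ uniform on $\{0,1\}$. ∎

**Lemma A.3 (Deep networks have layers to spare).** Suppose that $m\ge C_1\Delta$ for a large absolute constant $C_1$, and that $L\ge m$. Then every consistent $S$ satisfies
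$$\pi_{L+c}(S)\le e^{O(\Delta)}\pi_L(S).$$

*Proof.* Let $\xi_l:\{0,1\}^{d_0}\to\{0,1\}^d$ be the function computed by hidden layer $l$. These functions form a homogeneous Markov chain, whose kernel we call $Q$. Let $k_l$ count the nonconstant neurons of $\xi_l$. Let $\tau$ be the first $l$ with $k_l\le K$, for an absolute constant $K$ chosen below.

Fix $\xi_l$, and the weights and scale of a neuron in the next layer. Its weighted sum ranges over an integer interval of length at most $k_l$. So at most $k_l$ of its $2d$ possible biases make it nonconstant. The neurons are independent given $\xi_l$, which yields
$$\mathbb E[e^{k_{l+1}}\mid\xi_l]\le\Bigl(1+\frac{(e-1)k_l}{2d}\Bigr)^d\le e^{k_l}e^{-k_l/8}.$$
Iterating while $k_l>K$, and using $k_1\le d$, we obtain
$$\Pr(\tau>L-4)\le e^{d-K(L-5)/8}.$$
Lemma A.2 gives $\pi_L(S)\ge e^{-O(L)}$, and $d\le L$. We can therefore fix $K$ so that
$$\Pr(\tau>L-4)\le\pi_L(S).\tag{6}$$
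By increasing $C_1$, we may also assume $d\ge2^K$.

Let $\xi$ have at most $K$ nonconstant neurons, and suppose $Q^{c+3}(\xi,\xi')>0$. Then $\xi'$ is a function of these neurons, so a three-layer lookup produces it from $\xi$. To realize the lookup, we fix the weights entering its literal and conjunction neurons, the weights leaving its conjunction neurons, and all scales and biases, with unused neurons off. These are $O(2^Kd)$ weights and $3d$ pairs of scales and biases. Hence $Q^3(\xi,\xi')\ge e^{-O(\Delta)}$. It follows that, for all $\xi'$,
$$Q^{c+3}(\xi,\xi')\le e^{O(\Delta)}Q^3(\xi,\xi').$$

For each $l\le L-4$, condition on $\tau=l$ and on $\xi_l$, and apply this inequality to the following layers. The probability that $\tau=l$ and the depth-$(L+c)$ network fits $S$ is then at most $e^{O(\Delta)}$ times the corresponding probability at depth $L$. Sum over $l$ and add (6). ∎

### A.3 Proof of Theorem 4.1

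All three claims are trivial unless $m\ge C_1\Delta$, so assume this. Let $G$ be the event that $S$ is consistent and contains both labels.

*Step 1: Samples with one label.* Each constant function has $\pi_L$-mass at least $1/6$, as one sees by setting the output scale to zero. Samples with only one label therefore contribute at most
$$6\sum_h\pi_L(h)\,\mathrm{err}(h)(1-\mathrm{err}(h))^m\le6/m$$
to $\mathcal E_L$.

*Step 2: Comparing two depths.* On $G$, define $g_L=\ln\bigl(\pi_{L+c}(S)/\pi_L(S)\bigr)$. Apply Theorem 3.1 with prior $\pi_L^\circ$ and $\delta=1/m$. On $G$ every interpolator is nonconstant, so $\ell(\hat h_L)=\ln(1/\pi_L(S))$.

Take $\gamma=\alpha_+/6$ and use Lemma A.1. Outside an event of probability $1/m$, we have on $G$
$$m\alpha_+^2/12\le g_L+C\Delta$$
for an absolute constant $C$. Lemma A.1 with $P(\bot)=1$ shows that the right side is nonnegative everywhere on $G$.

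By concavity, $\mathbb E[2\hat\varepsilon(1-\hat\varepsilon)]\le2\varepsilon(1-\varepsilon)$. Together with Step 1, this gives
$$\mathcal E_L\le2\varepsilon(1-\varepsilon)+\mathbb E\Bigl[\mathbf 1_G\sqrt{12(g_L+C\Delta)/m}\Bigr]+\frac7m.$$
Jensen's inequality now yields
$$\bigl(\mathcal E_L-2\varepsilon(1-\varepsilon)\bigr)_+^2\le\frac{24}m\,\mathbb E[\mathbf 1_G\,g_L]+O(\Delta/m).\tag{7}$$

*Step 3: Parts (i) and (ii).* For $L\ge m$, Lemma A.3 gives $g_L\le O(\Delta)$, which proves (i).

For (ii), the sum of the $g_L$ telescopes. By Lemma A.2,
$$\sum_{L=c+1}^{c+J}g_L=\sum_{L=c+J+1}^{2c+J}\ln\pi_L(S)-\sum_{L=c+1}^{2c}\ln\pi_L(S)\le O(cm).$$
Sum (7) over $L$ and use $c=O(L^\star)$.

*Step 4: Part (iii).* This step adapts the independent-noise argument of [3, 4]. Write $\eta(y\mid x)$ for the true conditional law, $\eta_i=\eta(y_i\mid x_i)$ and $\bar\eta=\frac1m\sum_i\eta_i$. Lemma A.1 with $P(0)=1-\varepsilon$ and $P(1)=\varepsilon$, followed by the first claim of Lemma A.2, gives
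$$\pi_L(S)\ge e^{-O(\Delta)}\nu_L\prod_i\eta_i\quad\text{on }G.\tag{8}$$
For a fixed $h$, define
$$Z_h=\frac{\mathbf 1\{h\text{ fits }S\}}{\prod_i\eta_i}\exp\left(m\Bigl(\frac1m\sum_i\eta(h(x_i)\mid x_i)-a(h)\Bigr)^2\right).$$
The first factor has mean one given the inputs. The second depends only on the inputs, and integrating Hoeffding's inequality shows that its mean is at most $3$. Thus $\mathbb EZ_h\le3$.

If $h$ fits $S$, the average in the exponent equals $\bar\eta$. Hence, by (8),
$$\mathbb E\bigl[\mathbf 1_G\,e^{m(\bar\eta-a(\hat h_L))^2}\bigr]\le e^{O(\Delta)}\sum_h\frac{\pi_L^\circ(h)}{\nu_L}\,\mathbb EZ_h\le e^{O(\Delta)}.$$
The variable $\bar\eta$ has mean $1-2\varepsilon(1-\varepsilon)$ and variance at most $1/m$. Jensen's inequality gives
$$\mathcal E_L\ge2\varepsilon(1-\varepsilon)\Pr(G)-O\bigl(\sqrt{\Delta/m}\bigr).$$
Finally, $S$ has only one label with probability at most $2(1-\varepsilon)^m$, and $\varepsilon(1-\varepsilon)^m\le1/m$. This proves (iii). ∎

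### A.4 Proof of Theorem 4.3

Put $\kappa_m=(\ln2)\,\mathbb E[w(\hat h_m)]/m$, $\lambda=\alpha^2/192$ and $k=\lceil\lambda^{-4}\rceil$. For admissible $m$ we have $L^\star su=o(m)$. All $o(\cdot)$ terms below are uniform in $D$ and the teacher, so a large $C_\alpha$ makes them as small as needed. In particular, Theorem 2.2 gives $w(\hat h_m)\le2m$.

Call an admissible $m$ *bad* if the claimed bound fails. We show that, for some $R=\alpha^{-O(1)}$,
$$m\text{ is bad and }m'\ge Rm\quad\Longrightarrow\quad\kappa_{m'}\le\kappa_m-\alpha^2/32.\tag{9}$$

*Step 1: Weights dominate the description.* Let $r=\lfloor\frac14\log m\rfloor$, and consider the first layer of $\hat h_m$, possibly the input layer, of width at most $r$. The rest of the network could be replaced by a lookup. By minimality, it therefore has $O(\sqrt m)$ weights.

The width, scales and biases of layer $l$ have a self-delimiting description of $O(d_l\log(2d_{l-1}))$ bits. Up to and including the narrow layer, this is $O(d_ld_{l-1}(\log r)/r)$. The later layers need $O(\sqrt m)$ bits in total. So everything except the weights takes $o(m)$ bits. Writing $A$ for the architecture of $\hat h_m$, we obtain
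$$H(A)=o(m),\qquad H(\hat h_m)\le m\kappa_m+o(m).$$

*Step 2: The average prediction has small log loss.* Define
$$p_A(y\mid x)=\lambda+(1-2\lambda)\Pr(\hat h_m(x)=y\mid A).$$
Let $Z'=(X',Y')$ be a uniformly chosen training example, and let $(X,Y)\sim D$ be independent of $S$. The training examples are independent, so
$$I(Z';\hat h_m)\le H(\hat h_m)/m,\qquad I(Z';A)\le H(A)/m.$$
The function
$$\phi(h,x,y)=\ln\frac{\lambda+(1-2\lambda)\mathbf 1\{h(x)=y\}}{p_{A(h)}(y\mid x)}$$
satisfies $\mathbb Ee^{\phi(\hat h_m,X,Y)}=1$. Let $\zeta$ be the probability that $S$ is inconsistent. The Donsker–Varadhan inequality gives
$$I(Z';\hat h_m)\ge\mathbb E\phi(\hat h_m,Z')\ge\mathbb E\ln\frac1{p_A(Y'\mid X')}-2\lambda-\zeta\ln\frac1\lambda.$$
By Pinsker's inequality, replacing $Z'$ by $(X,Y)$ changes the last expectation by at most $\ln(1/\lambda)\sqrt{H(A)/m}$. For large $C_\alpha$ we conclude that
$$\mathbb E\ln\frac1{p_A(Y\mid X)}\le\kappa_m+3\lambda.$$

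Given $A$, draw $h_1,\dots,h_k$ independently from the conditional law of $\hat h_m$, and put
$$p(y\mid x)=\lambda+\frac{1-2\lambda}k\sum_j\mathbf 1\{h_j(x)=y\}.$$
The logarithm is $1/\lambda$-Lipschitz on $[\lambda,1]$, and $\mathbb E|p-p_A|\le k^{-1/2}\le\lambda^2$. Hence $\mathbb E\ln(1/p(Y\mid X))\le\kappa_m+4\lambda$.

*Step 3: Patching lowers the log loss.* Let $q(y\mid x)=1-\varepsilon$ if $y=h^\star(x)$, and $q(y\mid x)=\varepsilon$ otherwise. Put $t=(1-\varepsilon)^2+\varepsilon^2$ and $\gamma=\alpha/8$. Then $p'=(1-\gamma t)p+\gamma q^2$ is a conditional distribution. Since $q^2/p\ge2q-p$,
$$\ln(p'/p)\ge\gamma(2q-p-t)-4\gamma^2.$$
We have $\mathbb Eq(Y\mid X)=t$. As $m$ is bad, we also have $\mathbb Ep(Y\mid X)\le t-\alpha+\lambda$. Thus $\mathbb E\ln(p'/p)\ge\alpha^2/16-\lambda$.

The distribution $p'$ depends on $x$ only through $V(x)=\bigl(h^\star(x),\sum_jh_j(x)\bigr)$. We can therefore fix $k$ networks with a common architecture, each with at most $2m$ weights, such that
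$$H(Y\mid V(X))\le\kappa_m+5\lambda-\alpha^2/16.\tag{10}$$

*Step 4: Encoding a larger sample.* Take a consistent sample of size $m'$. For each of the $2(k+1)$ values of $V$, use Theorem 2.2 to memorize the labels of the distinct inputs with that value. Each binomial coefficient is at most the inverse probability of those labels under the law of $Y$ given $V(X)$. The sum of their natural logarithms therefore has expectation at most $m'H(Y\mid V(X))$.

Chain the teacher and these memorizers. Beyond the binomial terms, this uses $O_k(L^\star s\,u(m'))=o(m')$ weights. Next run $h_1,\dots,h_k$ side by side, carrying the $2k+3$ earlier outputs. A layer of their common architecture with width $d_l$ becomes a layer of width at most $6kd_l$. This stage thus has $O(k^2m)$ weights.

Three more layers of width $O(k)$ select the memorizer indexed by $V(x)$. They compute threshold tests and literals, then conjunctions, then a disjunction. The resulting network fits the sample.

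If $m'\ge Rm$, where $R$ is a large constant multiple of $k^2/\lambda$, we obtain $\kappa_{m'}\le H(Y\mid V(X))+\lambda$. With (10), this proves (9).

*Step 5: Counting bad scales.* Let $m_1$ be the least bad size, and let $m_{j+1}$ be the least bad size that is at least $Rm_j$. Since $0\le\kappa_{m_j}\le2$, (9) shows that this sequence has $O(\alpha^{-2})$ terms. The intervals $[m_j,Rm_j)$ cover all bad sizes, and each meets $O(\log(1/\alpha))$ dyadic intervals. ∎

### A.5 Proof of Theorem 4.5

We need to turn a large total mass of interpolators into one short interpolator. The next lemma is a weighted form of the online covering argument of Vereshchagin and Vitányi [18].

**Lemma A.4.** Suppose that a fixed algorithm, given $(v,m,d_0)$, enumerates truth tables $f_j:\{0,1\}^{d_0}\to\{0,1\}$ with rational weights $\omega_j\ge0$ of total at most one. Let $\mu(S)$ be the total weight of the tables that fit $S$. If $n\ge1$ is an integer and $\mu(S)>2^{-n}$, then some program of length $n+O(|v|+\log(nmd_0))$ fits $S$.

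*Proof.* Put $M=m(d_0+1)+1$ and $\theta=2^nM$. We select some of the tables as they arrive. Call a sample of size $m$ *uncovered* if no selected table fits it.

After $j$ arrivals, let $N_j$ be the number of selected tables, $\Omega_j$ the total weight that has arrived, and $\mu_j(S')$ the part of that weight fitting $S'$. Define
$$\Psi_j=\sum_{S'\text{ uncovered}}2^{\theta\mu_j(S')}+2^{N_j-\theta\Omega_j}.$$
Initially $\Psi_0\le2^M$.

When $f_j$ arrives, put $z=2^{-\theta\omega_j}$ and imagine selecting it with probability $1-z$. Each term of the sum keeps its value in expectation. The last term is multiplied in expectation by $z(2-z)\le1$. So one of the two decisions does not increase $\Psi$, and we take it. The decision is computable, since it compares real algebraic numbers.

It follows that $\Psi_j\le2^M$ for all $j$. Thus at most $\theta+M$ tables are ever selected, and every sample with $\mu(S)>2^{-n}$ is eventually covered. The required program stores $v,m,d_0,n$ and the index of a selected table that fits $S$. It runs the selection until that table appears, and then evaluates it. ∎

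*Proof of Theorem 4.5.* Give each program $h$ the prior mass $\pi(h)=2^{-|h|}$. Let $\gamma=1/j$ for an integer $4\le j\le4m$. Let $v$ encode $h^\star$, $m\hat\varepsilon$ and $j$, so that $|v|=O(|h^\star|+\log m)$.

For (i), run all programs on all inputs in parallel. Record the current table of a program $h$ at the start and whenever it halts on a new input, filling the missing entries with zeros. This gives at most $2^{d_0}+1$ tables per program. For each such table and each patch $\sigma$ on $\{0,1\}^{d_0}$, enumerate the patched table with weight $2^{-|h|-d_0-1}P_\gamma(\sigma)$.

The total weight is at most one by Kraft's inequality. The last table recorded for $h$ extends the partial function computed by $h$. Hence
$$\mu(S)\ge2^{-d_0-1}\pi^{P_\gamma}(S).$$
Each $q_i$ in (4) is at least $1/m$, so the term $B=[m]$ shows that $\log(1/\pi^{P_\gamma}(S))=O(m\log m)$. Lemma A.4 and the minimality of $\hat h$ now give
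$$\ell(\hat h)\le\ln\frac1{\pi^{P_\gamma}(S)}+O(|h^\star|+d_0+\log m).$$

Put $\Gamma=|h^\star|+d_0+\log(m/\delta)$. Theorem 3.1, at confidence $1-\delta/2$, yields
$$\alpha\le3\gamma+O\bigl(\Gamma/(\gamma m)\bigr).$$
If $\Gamma\le m$, take $j=\lceil4\sqrt{m/\Gamma}\rceil$. Otherwise the claim is trivial.

For (ii), let each program define the partial classifier obtained by stopping it after $T(m,d_0)$ steps. This table is computable, so we record it once and omit the factor $2^{-d_0-1}$. The same argument, again at confidence $1-\delta/2$, then applies with $\log d_0$ in place of $d_0$. Under the assumption of (ii), the stopped version of $\hat h$ fits $S$. Its error is at least that of $\hat h$, so the bound transfers. A union bound over the two parts completes the proof. ∎
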